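# Minimum-Energy Distributional Control of Quantum Ensembles from Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least input energy with which a quantum ensemble can be steered arbitrarily close to a prescribed output measure. The ensemble consists of closed $(n+1)$-level systems that differ in one frequency parameter and start in a common ground state. Each excited level is coupled to the ground state by a complex input, with no bound on amplitude or duration. The case $n=1$ is the Bloch ensemble. We prove that the minimum energy is the least sum of a squared Hardy space norm and a transport cost whose dual potentials are quasi-plurisubharmonic. If the pattern must appear arbitrarily long after the input ends, only the transport cost remains. For a Bloch ensemble with uniformly distributed frequencies, observed without labels, this cost is a constant times the largest excess of the logarithmic potential of the target over that of the ground state. Finiteness of this excess characterizes the spin patterns of finite energy, for every delay. We also find the exact worst-case energy for steering the ensemble from the ground state to within $\varepsilon$ of a continuous profile.

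## I. Introduction

A population of spins or atoms with dispersed resonance frequencies is the standard example of an ensemble system. All its members receive the same pulse, and an experiment often records how their states are distributed rather than which member is where. Pulse energy is a limited resource, so it is natural to ask how much energy a given distribution costs.

Much is known about which states of such ensembles can be approached [2]–[4]. Li and Zhang [1] recently made the output measure the object of control. They introduced pattern controllability and proposed to design inputs by tracking an optimal transport (OT) path in truncated moment coordinates. Their work raises the question of which transport problem, if any, gives the true cost of a broadcast input.

When every particle has its own input, the minimum energy is a classical OT cost [5]. For a common input, minimum-energy controls are known for linear ensembles with prescribed terminal states [6], and numerical methods exist for distributions of spins [7]. The closest exact results come from inverse scattering. The trace formula used by Epstein [8] and Magland [9] identifies the cheapest pulse for a magnetization profile, provided that the dephasing caused by the drift can be undone free of charge. Pulses that refocus themselves were constructed for special classes of profiles in [10], [11]. To our knowledge, neither the minimum energy of a general pattern nor the class of patterns of finite energy has been determined.

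In this paper, we solve the minimum-energy problem for the ensemble (1) below. It starts in its ground state, has no relaxation, and has frequencies in an interval of length $W$. Amplitude and duration are unrestricted, and the input may be required to end a time $\tau\geq0$ before the observation.

Theorem 1 gives an exact variational formula for the minimum energy, for every target, continuous output function and continuous frequency density. As $\tau\to\infty$, the formula reduces to a convex transport problem. For the Bloch ensemble with uniform frequencies, observed without labels, its value is
$$
\frac W\pi\,\sup_{y\ne o}\int\log\frac{d(o,y)}{d(x,y)}\,d\mu(x),
$$
where $\mu$ is the target, $o$ is the north pole and $d$ is the chordal distance. Theorem 2 proves this, and shows that for every $\tau$, including $\tau=0$, the energy is finite exactly when this supremum is finite. Thus the whole ensemble can be driven onto a Cantor set of positive capacity with bounded energy, but not onto a single point other than $o$. Theorem 3 concerns classical ensemble control from the ground state. The worst-case energy needed to come within $\varepsilon$ of a continuous profile is exactly $\frac W\pi\log\frac1\varepsilon$, so no profile is more expensive than inversion.

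The proofs draw on two theories. Our energy identity is a form of the trace formula, and our synthesis procedure is a form of layer stripping for rational scattering data [8]–[10]. The optimal construction uses Poletsky's theorem on analytic discs [12]. The high-frequency substitution and the separation argument follow ideas of Poletsky and of Bu and Schachermayer [13], and the projective disc functional appears in [14], [15]. What is new is that this functional is exactly the control energy carried by the remote past of an input.

Section II formulates the problem. Section III represents reachable states and their energy in a Hardy space. Section IV proves the main theorem and its consequences. Three auxiliary proofs are given in the appendices.

## II. Distributional Control of Quantum Ensembles

### A. Quantum Ensembles with Aggregated Measurements

Let $\Lambda$ be a positive definite and $K$ a Hermitian $n\times n$ matrix. We study the ensemble with wave function $\psi(t,\omega)=(a,b)\in\mathbb C\times\mathbb C^n$ governed by
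$$
\frac{d}{dt}a=-u^*b,\qquad \frac{d}{dt}b=i(\omega\Lambda+K)b+ua,\qquad \psi(0,\omega)=e_0=(1,0). \tag{1}
$$
The parameter $\omega$ ranges over a compact interval $\Omega$ of length $W>0$. It is distributed according to a probability measure $d\lambda=g\,d\omega$, with $g$ continuous on $\Omega$. An input is any $u\in L^2([0,T],\mathbb C^n)$, with $T$ free, and its *energy* is
$$
\|u\|^2=\int_0^Tu^*\Lambda^{-1}u\,dt .
$$
For $\Lambda=I$ this is the usual squared $L^2$ norm.

The physical state is the point $x_t(\omega)=[\psi(t,\omega)]$ of $M=\mathbb{CP}^n$, and $o=[e_0]$ is the ground state. The flow of (1) is unitary. It therefore preserves the metric $d([\xi],[\eta])=(1-|\xi^*\eta|^2)^{1/2}$, where $\xi$ and $\eta$ are unit vectors.

Let $h:\Omega\times M\to N$ be a continuous map into a compact metric space. As in [1], the *output measure* $\mu_t\in\mathcal P(N)$ is the pushforward of $\lambda$ by $\omega\mapsto h(\omega,x_t(\omega))$. The space $\mathcal P(N)$ of probability measures carries the weak topology. The ensemble is observed *without labels* if $N=M$ and $h(\omega,x)=x$.

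**Example 1** (Bloch ensemble). Let $n=1$, $\Lambda=1$ and $K=0$. The vector $X$ with $X_1+iX_2=2\bar ab$ and $X_3=|a|^2-|b|^2$ satisfies the Bloch equations with Larmor frequency $\omega$ and field amplitude $2|u|$. This identifies $M$ with the unit sphere, $o$ with the north pole, and $d$ with half the Euclidean distance.

### B. The Energy of a Pattern

An input has *dead time* $\tau$ if $T\geq\tau$ and it vanishes on $[T-\tau,T]$. During that interval, the wave function is multiplied by
$$
D_\tau(\omega)=\operatorname{diag}\big(1,e^{i\tau(\omega\Lambda+K)}\big).
$$

**Definition 1** (Energy of a pattern). For $\mu\in\mathcal P(N)$, let $E_\tau(\mu)\in[0,\infty]$ be the infimum of $\liminf_k\|u_k\|^2$ over all sequences of inputs with dead time $\tau$ whose final output measures converge to $\mu$. This quantity is nondecreasing in $\tau$, and we put $E_\infty(\mu)=\lim_{\tau\to\infty}E_\tau(\mu)$.

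A diagonal argument shows that $E_\tau$ is lower semicontinuous, and that a finite infimum is attained by some sequence. Pattern controllability asks whether $\mu$ can be approached. Finiteness of $E_\tau(\mu)$ asks whether the energy can stay bounded as the error tends to zero.

## III. Hardy Space Representation of Ensemble States

We let $\omega$ range over all of $\mathbb R$, and over the upper half-plane $\mathbb C_+$. Let $H^2$ be the Hardy space of $\mathbb C^{n+1}$-valued functions on $\mathbb C_+$, identified with their boundary values [16]. The first component of a vector $\xi$ is written $\xi_0$.

### A. The Energy Identity

**Definition 2** (Inner states). Let $\mathcal I$ be the set of $f\in e_0+H^2$ with $|f|=1$ almost everywhere on $\mathbb R$. For $f\in\mathcal I$, put
$$
\mathcal E(f)=\frac1{2\pi}\int_{\mathbb R}|f-e_0|^2d\omega=\frac1\pi\int_{\mathbb R}(1-\operatorname{Re}f_0)\,d\omega .
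$$

Every $f\in\mathcal I$ satisfies $|f|\le1$ on $\mathbb C_+$. For any holomorphic $f$ with this bound, Poisson's formula and monotone convergence give
$$
\lim_{y\to\infty}y\big(1-\operatorname{Re}f_0(iy)\big)=\frac1\pi\int_{\mathbb R}(1-\operatorname{Re}f_0)\,d\omega . \tag{2}
$$
If $|f|=1$ on $\mathbb R$ and this limit is finite, then $f\in\mathcal I$ and the limit is $\mathcal E(f)$.

**Proposition 1.** *For every input, $\psi(T,\cdot)\in\mathcal I$ and $\mathcal E(\psi(T,\cdot))=\|u\|^2$.*

*Proof.* The solution is entire in $\omega$, and $\frac d{dt}|\psi|^2=-2(\operatorname{Im}\omega)\,b^*\Lambda b$. Hence $|\psi|=1$ on $\mathbb R$ and $|\psi|\le1$ on $\mathbb C_+$.

Let $\omega=iy$, and let $\ell$ be the least eigenvalue of $\Lambda$. Since $\frac d{dt}|b|\le-y\ell|b|+|u|$, we have $\sup_t|b|=O(y^{-1/2})$. Thus $a\to1$ uniformly and $iKb+ua\to u$ in $L^2([0,T])$ as $y\to\infty$. The function $yb$ is the convolution of $iKb+ua$ with the kernel $ye^{-y\Lambda t}\mathbf 1_{t>0}$, which has total mass $\Lambda^{-1}$ and concentrates at zero. So $yb\to\Lambda^{-1}u$ in $L^2([0,T])$, and
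$$
y\big(1-a(T,iy)\big)=\int_0^Tu^*(yb)\,dt\to\|u\|^2 .
$$
The claim follows from (2). ∎

### B. Synthesis of Inputs

The constraint $|f|=1$ is inconvenient in constructions. We remove it by defining, for $\chi\in e_0+H^2$,
$$
J(\chi)=\frac1\pi\int_{\mathbb R}G(\chi(\omega))\,d\omega,\qquad G(\xi)=\log|\xi|+1-\operatorname{Re}\xi_0 .
$$
Since $\log|\xi|\le\frac12(|\xi|^2-1)$, we have $G(\xi)\le\frac12|\xi-e_0|^2$. Hence $J$ is well defined in $[-\infty,\infty)$. Fatou's lemma, applied to $\frac12|\chi-e_0|^2-G(\chi)$, shows that $J$ is upper semicontinuous in the $H^2$ norm. Clearly $J=\mathcal E$ on $\mathcal I$. The profile $[\chi]$ is defined almost everywhere, because $\chi_0$ is not identically zero.

**Lemma 1.** *Let $\chi\in e_0+H^2$ be bounded, with $\log|\chi|$ and $1-\operatorname{Re}\chi_0$ integrable on $\mathbb R$. Let*
$$
O(\zeta)=\exp\Big(\frac i\pi\int_{\mathbb R}\frac{\log|\chi(\omega)|}{\zeta-\omega}\,d\omega\Big).
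$$
*Then $\chi/O\in\mathcal I$ and $\mathcal E(\chi/O)=J(\chi)$.*

**Proposition 2.** *For every $\chi\in e_0+H^2$ there are inputs $u_k$ with $\limsup_k\|u_k\|^2\le J(\chi)$ whose final states converge to $[\chi]$ in measure on $\Omega$. The convergence can be made uniform on $\Omega$ if $\chi$ is continuous on $\mathbb R$, tends to $e_0$ at infinity, and has no zero on $\Omega$.*

The proofs are in Appendices A and B. In particular,
$$
J(\chi)\geq0\qquad\text{for all }\chi\in e_0+H^2. \tag{3}
$$
Taking $\chi=a(T,\cdot)e_0$ recovers the classical trace inequality
$$
\frac1\pi\int_{\mathbb R}\log\frac1{|a(T,\omega)|}\,d\omega\le\|u\|^2. \tag{4}
$$

## IV. Optimal Distributional Control

### A. The Transport Cost of a Broadcast Input

Let $\mathcal Q$ be the set of $\varphi\in C(M)$ for which $\xi\mapsto\log|\xi|+\varphi([\xi])$ is plurisubharmonic on $\mathbb C^{n+1}\setminus\{0\}$. This set is convex, contains the constants, and is invariant under unitary transformations. For $\nu,\mu\in\mathcal P(M)$, define
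$$
\mathcal S(\nu,\mu)=\sup_{\varphi\in\mathcal Q}\Big(\int\varphi\,d\nu-\int\varphi\,d\mu\Big).
$$
This is the dual formula for the 1-Wasserstein distance, with $\mathcal Q$ in place of the 1-Lipschitz functions. General outputs and densities call for two potentials, as in Kantorovich duality.

**Definition 3** (Transport cost). A pair $\varphi\in C(\Omega\times M)$, $F\in C(N)$ is *admissible* if
$$
\varphi(\omega,\cdot)\in\mathcal Q,\qquad \varphi(\omega,y)\le\pi g(\omega)F(h(\omega,y))
$$
for all $\omega$ and $y$. For measurable $x:\Omega\to M$ and $\mu\in\mathcal P(N)$, put
$$
\mathcal T(x,\mu)=\sup_{(\varphi,F)\text{ admissible}}\Big(\frac1\pi\int_\Omega\varphi(\omega,x(\omega))\,d\omega-\int_NF\,d\mu\Big)\in[0,\infty].
$$

**Theorem 1.** *For the ensemble (1), every $\mu\in\mathcal P(N)$ and every $\tau\in[0,\infty)$,*
$$
E_\tau(\mu)=\min_{f\in\mathcal I}\Big\{\mathcal E(f)+\mathcal T\big([D_\tau f],\mu\big)\Big\},\qquad E_\infty(\mu)=\mathcal T(o,\mu). \tag{5}
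$$
*If $\lambda$ is uniform and the ensemble is observed without labels, then*
$$
\mathcal T(x,\mu)=\frac W\pi\,\mathcal S(x_\#\lambda,\mu),\qquad\text{and so}\qquad E_\infty(\mu)=\frac W\pi\,\mathcal S(\delta_o,\mu). \tag{6}
$$

Informally, $f$ is the state produced by the part of the input played shortly before the observation. The transport cost pays for the part that recedes into the past as the error tends to zero.

We need one result from pluripotential theory. Let $m$ be normalized arc length on the unit circle $\mathbb T$. For $V\in C(M)$ and $|\xi|=1$, put
$$
PV([\xi])=\inf_R\int_{\mathbb T}\Big(\log|\xi+R(z)|+V\big([\xi+R(z)]\big)\Big)dm(z). \tag{7}
$$
Here $R$ ranges over the $\mathbb C^{n+1}$-valued polynomials with $R(0)=0$ for which $\xi+R$ has no zero on the closed unit disc.

**Lemma 2.** *The function $PV$ is the largest element of $\mathcal Q$ below $V$, and $\|PV-PV'\|_\infty\le\|V-V'\|_\infty$.*

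This is a form of Poletsky's theorem; see Appendix C.

### B. Limits of Inputs with Bounded Energy

The first step shows that the spreading of a sequence of states is paid for by a loss of energy in its weak limit. Recall that every sequence of measurable maps $x_k:\mathbb R\to M$ has a subsequence that generates a *Young measure* $(\nu_\omega)$ [17]. This means that $\nu_\omega\in\mathcal P(M)$ and
$$
\int\Theta(\omega,x_k(\omega))\,d\omega\to\iint\Theta(\omega,y)\,d\nu_\omega(y)\,d\omega\qquad\text{for all }\Theta\in L^1(\mathbb R;C(M)).
$$

**Proposition 3.** *Let $f_k\in\mathcal I$ and $\mathcal E(f_k)\to E<\infty$. Along a subsequence, $[f_k]$ generates a Young measure $(\nu_\omega)$, and $f_k\to Of$ locally uniformly on $\mathbb C_+$, where $f\in\mathcal I$ and $O$ is a scalar function without zeros. The function $\theta=-\log|O|\geq0$ on $\mathbb R$ satisfies*
$$
\mathcal E(f)+\frac1\pi\int_{\mathbb R}\theta\,d\omega\le E,\qquad \mathcal S\big(\delta_{[f(\omega)]},\nu_\omega\big)\le\theta(\omega)\quad\text{for a.e. }\omega. \tag{8}
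$$

*Proof.* Pass to a subsequence that generates a Young measure and for which $f_k-e_0$ converges weakly in $H^2$, say to $\chi-e_0$. Then $f_k\to\chi$ locally uniformly, and $|\chi|\le1$. The functions $1-\operatorname{Re}(f_k)_0$ are nonnegative. Weak convergence on bounded intervals therefore gives
$$
\frac1\pi\int_{\mathbb R}(1-\operatorname{Re}\chi_0)\,d\omega\le E.
$$
By (3), $\theta=-\log|\chi|$ is integrable. Lemma 1 gives $\chi=Of$ with $\mathcal E(f)=J(\chi)$, which proves the first inequality in (8).

Fix $\varphi\in\mathcal Q$. Let $L(\xi)=\log|\xi|+\varphi([\xi])$, with $L(0)=-\infty$. The function $L\circ f_k$ is subharmonic and bounded above on $\mathbb C_+$, with boundary values $\varphi([f_k])$. It is therefore dominated by the Poisson integral of these values. Letting $k\to\infty$, we find that $L\circ\chi$ is dominated by the Poisson integral of $\omega\mapsto\int\varphi\,d\nu_\omega$. Taking boundary values gives
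$$
-\theta(\omega)+\varphi([f(\omega)])\le\int\varphi\,d\nu_\omega\qquad\text{for a.e. }\omega.
$$
Since $\mathcal Q$ is separable, one exceptional null set serves for all $\varphi$. ∎

### C. Modulated States and Proof of the Main Theorem

The second step produces the spreading at exactly this price. A *modulation* of $f\in\mathcal I$ is a function
$$
\Phi(\omega,z)=f(\omega)+\sum_{j=1}^{j_0}c_j(\omega)z^j,\qquad \omega\in\mathbb R,\ z\in\mathbb T,
$$
whose coefficients $c_j$ are bounded, measurable and compactly supported. It is nonzero almost everywhere. Let $\mu_\Phi$ be the pushforward of $\lambda\otimes m$ by $h(\omega,[\Phi(\omega,z)])$, and put
$$
c(\Phi)=\frac1\pi\int_{\mathbb R}\int_{\mathbb T}\log|\Phi|\,dm\,d\omega.
$$
Subharmonicity in $z$ gives $c(\Phi)\geq0$.

We substitute $z=e^{ik\omega}$, which corresponds to a delay of length $k$. With $\Pi$ the orthogonal projection of $L^2$ onto $H^2$, define
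$$
\tilde\chi_k(\omega)=\Phi(\omega,e^{ik\omega}),\qquad \chi_k=f+\Pi(\tilde\chi_k-f).
$$

**Lemma 3.** *We have $\limsup_kJ(\chi_k)\le\mathcal E(f)+c(\Phi)$, and $E_0(\mu_\Phi)\le\mathcal E(f)+c(\Phi)$.*

*Proof.* By Plancherel's theorem, $\|\chi_k-\tilde\chi_k\|_{L^2}\to0$. By the Riemann–Lebesgue lemma and the density of trigonometric polynomials,
$$
\int\Theta(\omega,e^{ik\omega})\,d\omega\to\iint\Theta\,dm\,d\omega\qquad\text{for all }\Theta\in L^1(\mathbb R;C(\mathbb T)). \tag{9}
$$
For $0<\delta<\frac12$, let $G_\delta\geq G$ be obtained by replacing $\log|\xi|$ with $\log\max(|\xi|,\delta)$. This function is globally Lipschitz. It is smooth near $e_0$, where it vanishes together with its gradient. Hence
$$
|G_\delta(\xi)-G_\delta(\xi')|\le C_\delta\big(|\xi-e_0|+|\xi'-e_0|\big)|\xi-\xi'|.
$$
The Cauchy–Schwarz inequality and (9) now give
$$
\limsup_kJ(\chi_k)\le\frac1\pi\iint G_\delta(\Phi)\,dm\,d\omega .
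$$
Since $\int\Phi_0\,dm=f_0$, the right side decreases to $\mathcal E(f)+c(\Phi)$ as $\delta\to0$.

By (9), the law of $(\omega,\chi_k(\omega))$ under $\lambda$ converges to the law of $(\omega,\Phi(\omega,z))$ under $\lambda\otimes m$. As $\Phi\neq0$ almost everywhere, the output measures of $[\chi_k]$ converge to $\mu_\Phi$. Proposition 2 and the lower semicontinuity of $E_0$ give the second claim. ∎

*Proof of Theorem 1.* Imposing a finite dead time $\tau$ is the same as replacing $h(\omega,x)$ with $h(\omega,D_\tau(\omega)x)$. Since $\mathcal Q$ is unitarily invariant, it suffices to prove the first formula in (5) for $\tau=0$.

*Step 1: Lower bound.* Suppose $E_0(\mu)<\infty$. Choose inputs whose output measures tend to $\mu$ and whose energies tend to $E_0(\mu)$. By Proposition 1, we may apply Proposition 3 to their final wave functions. For an admissible pair $(\varphi,F)$, (8) gives
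$$
\frac1\pi\int_\Omega\Big(\varphi(\omega,[f(\omega)])-\theta(\omega)\Big)d\omega
\le\frac1\pi\int_\Omega\!\int\varphi(\omega,y)\,d\nu_\omega\,d\omega
\le\int_\Omega\!\int F(h(\omega,y))\,d\nu_\omega\,d\lambda .
$$
The last integral equals $\int F\,d\mu$. Thus $\mathcal T([f],\mu)\le\frac1\pi\int\theta\,d\omega$, and $\mathcal E(f)+\mathcal T([f],\mu)\le E_0(\mu)$.

*Step 2: A convex set of attainable costs.* Fix any $f\in\mathcal I$. Let $\mathcal C\subset\mathcal P(N)\times\mathbb R$ be the closure of the set of pairs $(\mu_\Phi,t)$, where $\Phi$ is a modulation of $f$ and $t\geq c(\Phi)$. By Lemma 3 and lower semicontinuity,
$$
E_0(\mu)\le\mathcal E(f)+t\qquad\text{for all }(\mu,t)\in\mathcal C. \tag{10}
$$
The set $\mathcal C$ is convex. Indeed, given two modulations and $s\in(0,1)$, use the first where the fractional part of $k\omega$ is less than $s$, and the second elsewhere. This defines a modulation. As $k\to\infty$, its output measure and cost converge to the corresponding convex combinations.

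*Step 3: Upper bound.* Let $t=\mathcal T([f],\mu)$ be finite, and suppose $(\mu,t)\notin\mathcal C$. The Hahn–Banach theorem gives $F\in C(N)$ and $\alpha\geq0$ such that
$$
\int F\,d\mu+\alpha t<\inf_\Phi\Big(\int F\,d\mu_\Phi+\alpha\,c(\Phi)\Big). \tag{11}
$$
Since $c(\Phi)\geq0$, this remains true if $\alpha$ is slightly increased. After rescaling, we may take $\alpha=1$.

Put $V_\omega=\pi g(\omega)F(h(\omega,\cdot))$ and $\varphi(\omega,\cdot)=PV_\omega$. By Lemma 2, $\varphi$ is continuous and $(\varphi,F)$ is admissible. Fix $\delta>0$. For each $\omega\in\Omega$ and unit vector $\xi$, (7) provides a polynomial $R$ with
$$
\int_{\mathbb T}\Big(\log|\xi+R|+V_\omega([\xi+R])\Big)dm<\varphi(\omega,[\xi])+\delta .
$$
The same $R$ works in a neighborhood of $(\omega,\xi)$, so by compactness a finite list of polynomials suffices. For almost every $\omega\in\Omega$, let $R_\omega$ be the first one in the list that works at $(\omega,f(\omega))$. Set $R_\omega=0$ for all other $\omega$.

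Then $\Phi=f(\omega)+R_\omega(z)$ is a modulation, and
$$
\int F\,d\mu_\Phi+c(\Phi)\le\frac1\pi\int_\Omega\varphi(\omega,[f(\omega)])\,d\omega+\frac{\delta W}\pi\le\int F\,d\mu+t+\frac{\delta W}\pi .
$$
For small $\delta$ this contradicts (11). Hence $(\mu,t)\in\mathcal C$, and (10) gives $E_0(\mu)\le\mathcal E(f)+\mathcal T([f],\mu)$. Together with Step 1, this proves the first formula in (5), including attainment of the minimum.

*Step 4: Long dead times.* Taking $f=e_0$ gives $E_\infty(\mu)\le\mathcal T(o,\mu)$. If $E_\infty(\mu)$ is finite, choose inputs with dead times $\tau_k\to\infty$, output measures tending to $\mu$, and energies tending to $E_\infty(\mu)$. Their final wave functions satisfy $|b(\zeta)|\le e^{-\ell\tau_k\operatorname{Im}\zeta}$ on $\mathbb C_+$. The limit $f$ in Proposition 3 therefore has $[f]=o$. The argument of Step 1 gives $\mathcal T(o,\mu)\le E_\infty(\mu)$.

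*Step 5: Observation without labels.* For $\varphi_0\in\mathcal Q$, the pair $\varphi=g\varphi_0/\|g\|_\infty$, $F=\varphi_0/(\pi\|g\|_\infty)$ is admissible. Hence, for every $g$,
$$
\mathcal S(x_\#\lambda,\mu)\le\pi\|g\|_\infty\,\mathcal T(x,\mu). \tag{12}
$$
If $g=1/W$ and $(\varphi,F)$ is admissible, then $\varphi(\omega,\cdot)\le P(\pi F/W)\le\pi F/W$. Testing $\mathcal S$ with the middle function gives the reverse inequality, and (6) follows. ∎

**Remark 1.** The proof of Proposition 1 is unchanged if $K$ is replaced by a square-integrable Hermitian function $K(t)$. Step 1 uses nothing else about the dynamics. Thus additional inputs acting between the excited levels cannot lower $E_0$, even if they are free of charge.

### D. Spin Patterns of Finite Energy

For a probability measure $\mu$ on the Bloch sphere, let
$$
U^\mu(y)=\int\log\frac1{d(x,y)}\,d\mu(x),\qquad \mathcal U(\mu)=\sup_{y\ne o}\big(U^\mu(y)-U^{\delta_o}(y)\big).
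$$
If $o$ is not in the support of $\mu$, then $\mathcal U(\mu)<\infty$ simply means that the potential $U^\mu$ is bounded.

**Theorem 2.** *Consider the Bloch ensemble of Example 1, started at $o$ and observed without labels. Let $\tau\in[0,\infty]$.*

*(i) For every continuous density $g$, $E_\tau(\mu)<\infty$ if and only if $\mathcal U(\mu)<\infty$.*

*(ii) If $\lambda$ is uniform, then*
$$
\frac W\pi\Big(\sup_{y\neq o}d(o,y)^2\,U^\mu(y)-\log\sqrt2\Big)\le E_\tau(\mu)\le E_\infty(\mu)=\frac W\pi\,\mathcal U(\mu).
$$

*Proof.* We first show that
$$
\mathcal S(\nu,\mu)=\inf\{c:\ U^\mu\le U^\nu+c\text{ everywhere}\}. \tag{13}
$$
On the unit sphere, $\mathcal Q$ consists of the continuous functions with $\Delta\varphi\geq-\frac12$, and $\Delta\log d(\cdot,y)=2\pi\delta_y-\frac12$. So, up to constants, $\mathcal Q$ consists of the functions $-U^\sigma$, where $\sigma$ is a probability measure with continuous potential. By Fubini's theorem,
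$$
\mathcal S(\nu,\mu)=\sup_\sigma\Big(\int U^\mu d\sigma-\int U^\nu d\sigma\Big).
$$
This gives "$\le$" in (13). For "$\geq$", let $\sigma$ be normalized area on a cap that shrinks to a point $y$. Potentials are locally superharmonic up to a smooth term, so their averages converge to their values at $y$. In particular, $\mathcal S(\delta_o,\mu)=\mathcal U(\mu)$.

(i) Every admissible pair satisfies $\varphi(\omega,o)\le\mathcal U(\mu)+\pi g(\omega)\int F\,d\mu$. Integrating over $\Omega$ and using (5) gives $E_\tau(\mu)\le\frac W\pi\mathcal U(\mu)$.

Conversely, suppose $E_\tau(\mu)<\infty$, so that $E_0(\mu)<\infty$. By (5), (12) and (13), there are $f\in\mathcal I$ and $c<\infty$ with $U^\mu\le U^\nu+c$, where $\nu=[f]_\#\lambda$. If $[f]$ is constant, it equals $o$, and $\mathcal U(\mu)\le c$.

Otherwise, $f(\zeta_1)$ and $f(\zeta_2)$ are linearly independent for some $\zeta_1,\zeta_2\in\mathbb C_+$. There is then $c_1>0$ with $\max_j|v^*f(\zeta_j)|\geq c_1$ for all unit vectors $v$. The Poisson kernels at these two points are at least $c_2g$ on $\Omega$, for some $c_2>0$. Given $y$, choose $v$ orthogonal to $y$, so that $|v^*f|=d([f],y)\le1$ on $\mathbb R$. Subharmonicity of $\log|v^*f|$ gives
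$$
\log c_1\le-c_2\,U^\nu(y).
$$
Thus $U^\nu$ and $U^\mu$ are bounded, and $\mathcal U(\mu)\le\sup U^\mu<\infty$.

(ii) By (6), only the first inequality remains. Given $y\neq o$, choose an orthonormal basis $v_1,v_2$ with $[v_2]=y$ and $v_j^*e_0=\sqrt{s_j}\geq0$. Then $s_1=d(o,y)^2$. Let $f\in\mathcal I$. Apply (3) to $s_j^{-1/2}(v_j^*f)e_0$ for each $s_j>0$, and sum with weights $s_j$. This gives
$$
\frac1{2\pi}\int_{\mathbb R}\sum_js_j\log\frac{s_j}{|v_j^*f|^2}\,d\omega\le\mathcal E(f).
$$
The integrand is a relative entropy, so it is nonnegative. It is also at least $2s_1\log\frac1{d([f],y)}-\log2$. Restrict the integral to $\Omega$ and apply this to the final wave functions of a sequence of inputs approaching $\mu$. Proposition 1 and the lower semicontinuity of $\mu\mapsto U^\mu(y)$ finish the proof. ∎

**Remark 2.** The right side of (13) is familiar from Skorokhod embedding for recurrent processes [18]. Up to normalization, it is the least mean time in which Brownian motion on the sphere, started with law $\nu$, can be stopped with law $\mu$. The transport problem behind a deterministic open-loop input is thus one of stopped diffusion. We do not use this interpretation.

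### E. The Cost of Ensemble Controllability

We now turn to labeled targets. For continuous $x_F:\Omega\to M$ and $0<\varepsilon<1$, let $C_\tau(x_F,\varepsilon)$ be the infimum of $\|u\|^2$ over inputs with dead time $\tau$ for which $\sup_\Omega d(x_T,x_F)\le\varepsilon$.

**Theorem 3.** *For the ensemble (1), every continuous $x_F$ and every $\tau\in[0,\infty)$,*
$$
C_\tau(x_F,\varepsilon)\le\lim_{\tau'\to\infty}C_{\tau'}(x_F,\varepsilon)=\frac1\pi\int_\Omega\log^+\frac{d(o,x_F(\omega))}\varepsilon\,d\omega .
$$
*Moreover, $\max_{x_F}C_\tau(x_F,\varepsilon)=\frac W\pi\log\frac1\varepsilon$.*

*Proof.* Put $\rho=d(o,x_F)$. Replacing $x_F$ with $D_\tau^{-1}x_F$ does not change $\rho$, so it suffices to prove the upper bound for $\tau=0$.

Choose a continuous unit lift $\xi(\omega)$ of $x_F$. Write $e_0=\alpha\xi+\eta$ with $\eta\perp\xi$, so that $|\eta|=\rho$. For $0<\varepsilon'<\varepsilon$ and $\delta>0$, define $r(\omega)>0$ by
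$$
r^2=\max\{(\rho/\varepsilon')^2,\,1+\delta\}-\rho^2\geq|\alpha|^2+\delta,
$$
and put
$$
\Psi(\omega,z)=\eta+\frac{rz+\alpha}{1+\bar\alpha z/r}\,\xi .
$$
Then $\Psi(\omega,0)=e_0$. On $\Omega\times\mathbb T$ we have
$$
|\Psi|^2=\max\{(\rho/\varepsilon')^2,\,1+\delta\},\qquad d([\Psi],x_F)=\rho/|\Psi|\le\varepsilon' .
$$
The Taylor series of $\Psi$ in $z$ converges uniformly. Truncate it, and approximate its coefficients of positive degree uniformly on $\Omega$ by smooth functions. These can be taken uniformly bounded and supported in an arbitrarily thin neighborhood of $\Omega$. We obtain a modulation $\Phi$ of $e_0$ with $\Phi\ne0$ and $d([\Phi],x_F)<\varepsilon$ on $\Omega\times\mathbb T$. Its cost exceeds $\frac1\pi\int_\Omega\log|\Psi|\,d\omega$ by as little as we wish.

The coefficients of $\Phi$ have integrable Fourier transforms. Hence the functions $\chi_k$ of Lemma 3 are continuous, tend to $e_0$ at infinity, and satisfy $\|\chi_k-\tilde\chi_k\|_\infty\to0$. Lemma 3 and the uniform part of Proposition 2 give $C_0(x_F,\varepsilon)\le c(\Phi)$. Letting $\varepsilon'\to\varepsilon$ and $\delta\to0$ proves the upper bound.

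For the limit, apply Proposition 3 to nearly optimal inputs with dead times tending to infinity. As in Step 4, $[f]=o$. For almost every $\omega\in\Omega$, the measure $\nu_\omega$ is supported in the closed $\varepsilon$-ball about $x_F(\omega)$. The function $\log^+(d(\cdot,y)/\varepsilon)$ belongs to $\mathcal Q$, because $|\xi|\,d([\xi],y)$ is the norm of a linear projection of $\xi$. Taking $y=x_F(\omega)$ in (8) gives $\theta\geq\log^+(\rho/\varepsilon)$ almost everywhere on $\Omega$, which is the matching lower bound.

Finally, $\rho\le1$ gives $C_\tau\le\frac W\pi\log\frac1\varepsilon$. If $x_F$ is orthogonal to $o$, every permitted input has $|a(T,\cdot)|\le\varepsilon$ on $\Omega$, and (4) gives equality. ∎

### F. Examples

In both examples, $\lambda$ is uniform and the ensemble is observed without labels.

**Example 2** (Focusing spins on the equator). In the coordinate $w=a/b$, the point $o$ is at infinity and the equator is the unit circle. For a pattern $\mu$ on the equator, Theorem 2 gives
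$$
E_\infty(\mu)=\frac W\pi\Big(\log\sqrt2+\sup_{y\in\mathbb C}\int\log\frac1{|w-y|}\,d\mu(w)\Big).
$$
By Frostman's theorem [19], a compact subset $A$ of the equator carries a pattern of finite energy exactly when its logarithmic capacity is positive. This holds for every dead time. In that case the equilibrium measure of $A$ minimizes $E_\infty$, with value $\frac W\pi\log(\sqrt2/\operatorname{cap}A)$. For an arc of angle $\vartheta$, this value is
$$
\frac W\pi\log\frac{\sqrt2}{\sin(\vartheta/4)}.
$$

**Example 3** (Symmetric patterns). Let $n$ be arbitrary, and let $\mu$ be invariant under $[a:b]\mapsto[a:zb]$ for $|z|=1$. For a unit vector $(a,b)$ and $\varphi\in\mathcal Q$, subharmonicity gives $\log|a|+\varphi(o)\le\int\varphi([a:zb])\,dm$. Hence (6) matches the classical bound (4), and for every $\tau$,
$$
E_\tau(\mu)=\frac W\pi\int\log\frac1{|a|}\,d\mu .
$$
The uniform pattern on $\mathbb{CP}^n$ therefore costs $\frac W{2\pi}\big(1+\frac12+\dots+\frac1n\big)$. By contrast, Theorem 2 assigns infinite energy to every point mass on the Bloch sphere other than $\delta_o$, however close to $o$ it lies. The energy of a pattern is therefore not controlled by its Wasserstein distance from the initial one.

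## V. Conclusion

For quantum ensembles of the form (1), we identified the transport problem that determines the minimum energy of distributional control. Its potentials are quasi-plurisubharmonic, and for spins it reduces to logarithmic potential theory. This yields a complete description of the spin patterns that can be approached from equilibrium with bounded energy. The same method gives the exact worst-case cost of uniform ensemble control from equilibrium.

At finite dead time, formula (5) remains variational, and we have not evaluated it in closed form for general targets. We also give no bound on the duration of nearly optimal inputs. General initial profiles, relaxation, and dispersion in the input amplitude are not covered.

## Appendices

### A. Proof of Lemma 1

The function $\log|O|$ is the Poisson integral of $\log|\chi|$, so it dominates $\log|\chi|$ on $\mathbb C_+$. Thus $f=\chi/O$ satisfies $|f|\le1$ on $\mathbb C_+$ and $|f|=1$ on $\mathbb R$. The scalar Hardy function $1-\chi_0$ is recovered from its real part by the kernel $\frac i{\pi(\zeta-\omega)}$. Dominated convergence therefore gives, as $y\to\infty$,
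$$
y\big(1-\chi_0(iy)\big)\to\frac1\pi\int(1-\operatorname{Re}\chi_0)\,d\omega,\qquad y\log O(iy)\to\frac1\pi\int\log|\chi|\,d\omega .
$$
Hence $y(1-f_0(iy))\to J(\chi)$, and (2) applies. ∎

### B. Proof of Proposition 2

*Rational inner states.* Let $f\in\mathcal I$ be rational and nonconstant. In the variable $s=-i\omega$, write $f=(p_0,p)/q$, where $q$ is monic of degree $l$ with all zeros in $\operatorname{Re}s<0$. Let $\mathcal R$ be the set of polynomial pairs $(p_0,p)$ such that $p_0$ is monic of degree $l$, $\deg p<l$, and
$$
|p_0|^2+|p|^2=|q|^2\quad\text{on the imaginary axis}.
$$
This set is compact, and each of its points defines an element $(p_0,p)/q$ of $\mathcal I$. By (2), the energy $\mathcal E\geq0$ of that element is the real part of the coefficient of $s^{l-1}$ in $q-p_0$.

Write $p=\sum_{j<l}\beta_js^j$, and consider the finite-dimensional autonomous system
$$
\dot p_0=-u^*p,\qquad \dot p=(iK-s\Lambda)p+up_0,\qquad u=\Lambda\beta_{l-1}. \tag{14}
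$$
The choice of $u$ cancels the term of degree $l$ in $\dot p$. For each real $\omega$, the function $(p_0,p)/q$ solves the differential equation in (1). So $\mathcal R$ is invariant, and solutions exist for all times. Along them,
$$
\frac d{dt}\mathcal E=u^*\beta_{l-1}=u^*\Lambda^{-1}u .
$$
Solve (14) backward from $f$ at time zero. Then $\int_{-\infty}^0u^*\Lambda^{-1}u\,dt\le\mathcal E(f)$. By LaSalle's principle, $u$ vanishes along every trajectory in the backward limit set. On such a trajectory, $\beta_{l-1}=0$ and $\dot\beta_j=iK\beta_j-\Lambda\beta_{j-1}$ for $j\geq1$, so all the $\beta_j$ vanish. Thus $p(-T)\to0$ as $T\to\infty$.

The profile at time $-T$ therefore converges to $o$ uniformly on $\Omega$. Since the flow preserves $d$, the open-loop inputs $u(\cdot-T)$ on $[0,T]$ steer $o$ to profiles that converge uniformly to $[f]$. Their energies are at most $\mathcal E(f)$. For constant $f$, the zero input suffices.

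*General states.* Write $\chi=e_0+r$. The rational functions in $H^2$ that are $O(|\omega|^{-2})$ at infinity are dense in $H^2$. Indeed, a Hardy function orthogonal to all $(\omega+i)^{-j}$ with $j\geq2$ has all derivatives of positive order zero at $i$, so it is constant and hence zero.

Choose such rational functions $r_k\to r$. We may assume that $\chi_k=e_0+r_k$ has no real zero, by adding $v(\omega+i)^{-2}$ with $v$ small and outside a curve. Lemma 1 applies to $\chi_k$. Its outer factor $O$ is rational, by spectral factorization of the positive rational function $|\chi_k|^2$. The rational case then gives inputs of energy at most $J(\chi_k)$ that approximate $[\chi_k]$ uniformly on $\Omega$. Since $[\chi_k]\to[\chi]$ in measure and $\limsup_kJ(\chi_k)\le J(\chi)$, the first assertion follows.

If $r$ is continuous on $\mathbb R$ and vanishes at infinity, it is a uniform limit of polynomials in $(\omega-i)/(\omega+i)$. Multiply these by $(1-i\omega/\kappa)^{-2}$, choosing first $\kappa$ large and then the polynomial close to $r$. This gives approximants $r_k$ that converge both in $H^2$ and uniformly, and the second assertion follows. ∎

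### C. Proof of Lemma 2

Poletsky's theorem [12] (see also [14, Theorem 1.1]) states the following. Let $v$ be upper semicontinuous on a domain $D\subset\mathbb C^k$, and suppose it has a plurisubharmonic minorant. Then its largest such minorant is
$$
\xi\mapsto\inf_\gamma\int_{\mathbb T}v\circ\gamma\,dm,
$$
where $\gamma$ ranges over the holomorphic maps from a neighborhood of the closed unit disc into $D$ with $\gamma(0)=\xi$.

Apply this with $D=\mathbb C^{n+1}\setminus\{0\}$ and $v(\xi)=\log|\xi|+V([\xi])$, which has the minorant $\log|\xi|+\min V$. Since $v$ is continuous, Taylor approximation allows us to use only polynomial discs. By scaling, the envelope is $\log|\xi|+PV([\xi])$.

The bound $\|PV-PV'\|_\infty\le\|V-V'\|_\infty$ is immediate from (7). For a unitary map $B$, we have $P(V\circ B)=(PV)\circ B$, and so
$$
\|(PV)\circ B-PV\|_\infty\le\|V\circ B-V\|_\infty .
$$
The unitary group acts transitively on $M$, so $PV$ is continuous. Hence it belongs to $\mathcal Q$, and it is the largest element of $\mathcal Q$ below $V$. ∎
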